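# Delay-SDE-nets for time series with hidden memory: Optimal rates in network size and data

Claude

*Autonomous unpublished manuscript*

## Abstract

Memory in a time series often comes from variables that are not observed. This paper determines how large a delay network must be, and how much data it needs, to capture such memory. We consider an arbitrary hidden drift of amplitude at most $A$, observed in unit Gaussian noise, whose optimal forecast forgets the past at an exponential rate $\lambda$. No smoothness, Markov property or bound on the hidden dimension is assumed. Let $C=A^2/2$. Up to logarithms, a two-layer Delay-SDE-net with $m$ softmax neurons attains squared error $m^{-\alpha}$, and training on one path of length $n$ gives squared error $n^{-\beta}$, where

$$
(\alpha,\beta)=
\begin{cases}
\left(\dfrac{\lambda}{C+2\sqrt{\lambda C}},\ \dfrac{\lambda}{(\sqrt\lambda+\sqrt C)^2}\right), & \lambda\le C,\\[3mm]
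\left(\dfrac{\lambda}{\lambda+2C},\ \dfrac{\lambda}{2\lambda+2C}\right), & \lambda\ge C.
\end{cases}
\tag{1}
$$

These are the best exponents that hold for all dimensions and time steps, whatever the architecture or training method. They are optimal already among stationary series, and also among scalar seasonal series as the time step tends to zero.

**Keywords:** Time series · Stochastic delay differential equations · Epistemic uncertainty · Nonlinear filtering · Minimax rates

## 1 Introduction

A measured time series is usually a small part of a larger system. Wind and temperature at one altitude, for example, are driven by an atmosphere with very many degrees of freedom. Past measurements help in forecasting because they carry information about the unobserved part. The resulting memory is typically infinite and nonlinear, even if the full system is Markovian.

Eggen and Midtfjord (2023) introduced the Delay-SDE-net for such series. It is a stochastic delay differential equation (SDDE) whose coefficients are neural networks. Their analysis assumes that the data follow an SDDE with finitely many delays and coefficients in a Barron space. With $m$ neurons, their squared error bound has a term of order $1/m$, multiplied by a factor exponential in the number of delays and in time. They also divide epistemic uncertainty into a part caused by a limited hypothesis space and a part caused by limited training.

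When memory comes from hidden variables, there is no evident reason for the Barron assumption to hold, and the number of delays must grow with the required accuracy. It is then unclear how fast either part of the epistemic uncertainty can be reduced.

Existing results use other kinds of structure. Neural approximation of filters is studied by Bishop and Bonilla (2022) and, for conditionally Gaussian signals, by Horvath et al. (2023). Pan, Hutter and Bölcskei (2024) find the optimal size of recurrent networks for Lipschitz systems with fading memory. In that class, the size is superpolynomial in the inverse accuracy even when memory fades exponentially.

On the statistical side, Sharan et al. (2018) show that short windows predict well on average, which leads to logarithmic rates. Han, Jiang and Wu (2024), the work closest to ours, determine the minimax prediction risk for renewal processes and for hidden Markov models with a given finite number of states, including Gaussian emissions. Lehéricy (2021) proves an oracle inequality for hidden Markov models fitted to a process that forgets its past. More recently, Aggarwal (2026) treats logistic models with infinite memory, and Wieck-Sosa and Shalizi (2026) give rates based on a predictive-state representation. One can also view a window of observations as a Gaussian mixture. The bounds of Saha and Guntuboyina (2020) and Goldfeld et al. (2020) then grow at least exponentially with the dimension of the window, so they deteriorate as sampling becomes finer.

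This work assumes only that the hidden drift is bounded and that the optimal forecast forgets exponentially. We prove that both parts of the epistemic uncertainty decay polynomially, with the exponents in Eq. (1), and we prove matching lower bounds. The exponents depend only on the ratio $\lambda/C$. Here $C$ is the Shannon capacity of the white noise channel with power $A^2$ (Gallager, 1968), so the ratio compares the rate at which information is forgotten with the largest rate at which it can arrive.

When forgetting is slow, both exponents are close to $\lambda/C$. The formulas change at $\lambda=C$, where $(\alpha,\beta)=(1/3,1/4)$. The Barron exponent $\alpha=1$ appears only in the limit $\lambda/C\to\infty$, in which $\beta\to1/2$.

Section 2 defines the class of time series and the error criterion. Section 3 presents the network and its training algorithm, and Section 4 derives the error bounds. The lower bounds are proved in Section 5. Section 6 discusses their scope and the remaining questions.

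## 2 Preliminaries

This section fixes notation, describes the data-generating model and recalls three facts from information theory.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L_2}$ for the mean square norm, and $[Q]=\{1,\dots,Q\}$. Logarithms are natural. The letter $c$ denotes positive constants that may depend on the parameters of the class, but not on the network size or the sample size. Given $A,\lambda>0$, set

$$
C=\frac{A^2}{2},\qquad \theta=\min\{1,\sqrt{\lambda/C}\},\qquad R_*=\frac\lambda\theta+(1+\theta)C .
$$

Then Eq. (1) reads $\alpha=\lambda/R_*$ and $\beta=\lambda/(\lambda+R_*)=\alpha/(1+\alpha)$.

### 2.2 Time series with hidden memory

Consider a $d$-dimensional process $dX(t)=H(t)\,dt+dW(t)$ with unobserved drift, sampled at times $t_k=k\Delta$. Its normalized increments satisfy

$$
Y_k:=\frac{X(t_{k+1})-X(t_k)}{\sqrt\Delta}=\sqrt\Delta\,H_k+Z_k,\qquad k\in\mathbb Z, \tag{2}
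$$

where $H_k$ is the average drift over the step and the $Z_k$ are independent standard Gaussian vectors. We work directly with Eq. (2). It equally describes a bounded signal measured with Gaussian error.

**Assumption 1.** The sequence $(H_k)$ is independent of $(Z_k)$ and satisfies $\|H_k\|\le A$. Its law is invariant under a shift by $P$ steps.

The case $P=1$ is stationarity, and $P>1$ allows seasonality. The optimal forecasts from the whole past and from $p$ delays are

$$
F_k=E[H_k\mid Y_j,\ j<k],\qquad F_{k,p}=E[H_k\mid \Pi_k],\qquad \Pi_k=(Y_{k-p},\dots,Y_{k-1}).
$$

**Assumption 2.** For a constant $K\ge A^2$, all $k$ and all $p\ge0$,
$$E\|F_k-F_{k,p}\|^2\le Ke^{-\lambda p\Delta}.$$

Let $\mathcal S=\mathcal S(A,\lambda,K;d,\Delta,P)$ be the class of laws satisfying both assumptions. For suitable $\lambda$ and $K$, it contains bounded functions of any stationary Markov chain whose transition density is bounded above and away from zero (Atar and Zeitouni, 1997).

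### 2.3 Uncertainty and minimax error

A *forecaster with memory $n$* is a $P$-periodic family of measurable maps $f_k:\mathbb R^{dn}\to\mathbb R^d$, applied to $(Y_{k-n},\dots,Y_{k-1})$. Any training on these observations is part of the forecaster. We have

$$
E\|Y_k/\sqrt\Delta-f_k\|^2=E\|Y_k/\sqrt\Delta-F_k\|^2+E\|f_k-F_k\|^2 .
$$

The first term on the right is aleatoric and the second is epistemic. We study

$$
\operatorname{err}(f)=\max_k E\|f_k-F_k\|^2 .
$$

Averaging over a period instead of maximizing changes this by at most a factor $P$. Model size and data can be treated together through

$$
\mathcal R(\ell,n)=\inf_{\mathcal L}\ \sup_{\mathcal S}\ \min_{f\in\mathcal L}\operatorname{err}(f),
$$

where $\mathcal L$ ranges over lists of at most $2^\ell$ forecasters with memory $n$. Thus $\ell$ bits of the model may be chosen with full knowledge of the law. In particular, $\mathcal R(0,n)$ is the usual minimax risk of forecasting from one path of length $n$.

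### 2.4 Information inequalities

Write $\mathrm{KL}$ for relative entropy and $\mathrm I(\cdot\,;\cdot)$ for mutual information. Let $\phi$ be uniform on a finite set $\Phi$, and let $U$ have law $P_\phi$ given $\phi$. We use the following standard facts (Cover and Thomas, 2006).

1. For every law $P_0$, we have $\mathrm I(\phi;U)\le\max_\phi \mathrm{KL}(P_\phi\|P_0)$.
2. If $J$ takes at most $2^\ell$ values, then $\mathrm I(\phi;J,U)\le \ell\log2+\mathrm I(\phi;U)$.
3. (Fano's inequality.) Every estimator of $\phi$ from $U$ fails with probability at least $1-(\mathrm I(\phi;U)+\log2)/\log|\Phi|$.

## 3 The softmax Delay-SDE-net

### 3.1 Theoretical setup

The drift net has one hidden layer with softmax activation:

$$
f_m(x)=\frac{\sum_{i=1}^m a_i\exp(\langle w_i,x\rangle+b_i)}{\sum_{i=1}^m\exp(\langle w_i,x\rangle+b_i)},\qquad x\in\mathbb R^{dp},\quad \|a_i\|\le A. \tag{3}
$$

The corresponding discrete-time Delay-SDE-net is

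$$
X^{(m)}(t_{k+1})=X^{(m)}(t_k)+f_m(\Pi^{(m)}_k)\Delta+\sqrt\Delta\,Z_k, \tag{4}
$$

where $\Pi_k^{(m)}$ contains its own last $p$ normalized increments. Each neuron therefore reads an affine function of $p+1$ delayed states. For seasonal data, one set of parameters is used for each value of $k \bmod P$. Unless stated otherwise, we take

$$
p=\left\lfloor\frac{\log m}{R_*\Delta}\right\rfloor . \tag{5}
$$

### 3.2 The training algorithm

For $m\ge2$, let $\mathcal N_m$ be the set of networks (3) whose parameters have coordinates in $m^{-1}\mathbb Z$ and satisfy $\|w_i\|^2\le2\log m$ and $|b_i|\le\log m$. There are $O(m\log m)$ parameters, each with $O(m\log m)$ possible values. Hence

$$
\log|\mathcal N_m|\le c\,m\log^2m. \tag{6}
$$

Training uses averaged exponential weights (Yang and Barron, 1999; Juditsky, Rigollet and Tsybakov, 2008). The training sample is read backwards from the present, as in Han, Jiang and Wu (2024).

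**Algorithm 1.** To forecast at time $k$ from $n$ observations, with $n$ large:

1. Set $m=\lceil n^{1/(1+\alpha)}\rceil$, $N=\lfloor(n-p)/P\rfloor$ and $\zeta=\tfrac14(A^2+1/\Delta)^{-1}$.
2. For $j=0,\dots,N-1$, form the probability distribution on $\mathcal N_m$ given by
$$
\mu_{k,j}(f)\propto\exp\Big(-\zeta\sum_{i=1}^{j}\big\|Y_{k-iP}/\sqrt\Delta-f(\Pi_{k-iP})\big\|^2\Big).
$$
3. Return $\hat f_k=N^{-1}\sum_{j=0}^{N-1}\sum_f\mu_{k,j}(f)f(\Pi_k)$.

The bound proved below also holds if a single network is drawn from $N^{-1}\sum_j\mu_{k,j}$.

## 4 Theoretical error of the softmax Delay-SDE-net

We first bound the error on a fixed window. We then balance it against the forgetting rate, and finally add the error from training.

### 4.1 Sampling the hidden layer

Let $(h,a)$ be a pair of random vectors with $\|h\|^2\le2I$ and $\|a\|\le A$. Let $x=h+Z$, with $Z$ an independent standard Gaussian vector. Write $\mu$ for the law of $h$, and set

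$$
L(h,x)=e^{\langle h,x\rangle-\|h\|^2/2},\qquad \rho(x)=\int L(h',x)\,\mu(dh').
$$

Then $\rho$ is the density of $x$ with respect to the law of $Z$. The conditional law of $h$ given $x$ is $\pi_x(dh)=L(h,x)\mu(dh)/\rho(x)$.

The following estimate determines the exponents. It holds for every $\mu$ and in every dimension.

**Lemma 1.** *For $0<\vartheta\le1$,*
$$
E\left[\left(\frac{L(h,x)}{\rho(x)}\right)^{\vartheta}\right]\le(1+2I)\,e^{\vartheta(1+\vartheta)I}.
$$

*Proof.* We have $L(h,x)^\vartheta=\exp(\vartheta\|h\|^2/2+\vartheta\langle h,Z\rangle)$. Shifting $Z$ by $\vartheta h$ shows that the left side equals

$$
E\left[e^{\vartheta(1+\vartheta)\|h\|^2/2}\rho(x+\vartheta h)^{-\vartheta}\right]\le e^{\vartheta(1+\vartheta)I}E\left[\rho(x)^{-\vartheta}V_x(h)^{-\vartheta}\right],
$$

where
$$V_x(h)=\frac{\rho(x+\vartheta h)}{\rho(x)}=\int e^{\vartheta\langle h,h'\rangle}\pi_x(dh').$$

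Fix $x$ and $v>0$, and let $S=\{h:V_x(h)\le v\}$. Since $e^z\ge1+z$,

$$
v\,\pi_x(S)\ge\int_S\int_S e^{\vartheta\langle h,h'\rangle}\pi_x(dh')\pi_x(dh)\ge\pi_x(S)^2+\vartheta\Big\|\int_S h\,\pi_x(dh)\Big\|^2 .
$$

Hence $\pi_x(V_x\le v)\le v$. This use of positive definiteness is in the spirit of the positivity principle for overlaps in spin glasses (Talagrand, 2003). Since also $V_x\ge e^{-2I}$,

$$
\int V_x^{-1}\,d\pi_x\le1+\int_1^{e^{2I}}\frac{dz}{z}=1+2I .
$$

By Jensen's inequality, the same bound holds for $\int V_x^{-\vartheta}d\pi_x$. Finally, $E[\rho(x)^{-\vartheta}]=E[\rho(Z)^{1-\vartheta}]\le1$. ∎

We choose the neurons at random, as in Barron (1993). With a softmax layer, this amounts to self-normalized importance sampling. The truncation below follows the method of Chatterjee and Diaconis (2018) and of soft covering in information theory (Hayashi, 2006).

**Lemma 2.** *Let $(h_i,a_i)$, $i\le m$, be independent copies of $(h,a)$, independent of $x$. Let $f_m$ be the network (3) with $w_i=h_i$ and $b_i=-\|h_i\|^2/2$. Then*
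$$
E\big\|f_m(x)-E[a\mid x]\big\|^2\le20A^2\,E\min\Big\{1,\frac{L(h,x)}{m\rho(x)}\Big\}.
$$

*Proof.* Fix $x$, and put $\bar a=E[a\mid x]$ and $v_i=L(h_i,x)/\rho(x)$. Then $Ev_i=1$ and $E[v_i(a_i-\bar a)]=0$. Define

$$
e_1=E[v_1\mathbf 1_{v_1>m}]\le1,\qquad e_2=\frac1mE[v_1^2\mathbf 1_{v_1\le m}].
$$

The event that some $v_i$ exceeds $m$ has probability at most $e_1$. Outside this event, $f_m-\bar a=S/D$, where

$$
S=\frac1m\sum_i v_i\mathbf 1_{v_i\le m}(a_i-\bar a),\qquad D=\frac1m\sum_i v_i\mathbf 1_{v_i\le m}.
$$

There we also have $f_m-\bar a=S+(f_m-\bar a)(1-D)$. Since $\|f_m-\bar a\|\le2A$ always,

$$
E\|f_m-\bar a\|^2\le4A^2e_1+2E\|S\|^2+8A^2E(1-D)^2 .
$$

Splitting into variance and squared bias gives $E\|S\|^2\le4A^2(e_2+e_1^2)$ and $E(1-D)^2\le e_2+e_1^2$. The total is at most $20A^2(e_1+e_2)$. It remains to note that

$$
e_1+e_2=\int\min\Big\{1,\frac{L(h,x)}{m\rho(x)}\Big\}\pi_x(dh)
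$$

and to average over $x$. ∎

### 4.2 Error in terms of network size

**Theorem 1.** *Under Assumption 1, for all $k$, $p$, $m$ and $\vartheta\in(0,1]$, there is a network (3) such that*

$$
E\|f_m(\Pi_k)-F_{k,p}\|^2\le20A^2(1+2Cp\Delta)\,e^{\vartheta(1+\vartheta)Cp\Delta}\,m^{-\vartheta}. \tag{7}
$$

*If Assumption 2 also holds and $p$ is given by Eq. (5), the networks can be chosen so that*

$$
\operatorname{err}(f_m)\le\big(Ke^{\lambda\Delta}+20A^2(1+2\log m)\big)\,m^{-\alpha}. \tag{8}
$$

*For $m\ge2$, there are also networks in $\mathcal N_m$ with error at most $c\,m^{-\alpha}\log m$.*

*Proof.* Apply Lemmas 1 and 2 with

$$
h=\sqrt\Delta\,(H_{k-p},\dots,H_{k-1}),\qquad a=H_k,\qquad x=\Pi_k,\qquad I=Cp\Delta .
$$

Since $\min\{1,z\}\le z^\vartheta$, Eq. (7) holds on average over the sampled neurons. It therefore holds for some realization.

For Eq. (8), put $\tau=(\log m)/R_*$, so that $\tau-\Delta<p\Delta\le\tau$ and $C\tau\le\log m$. With $\vartheta=\theta$,

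$$
e^{\theta(1+\theta)C\tau}m^{-\theta}=e^{-\theta\tau(R_*-(1+\theta)C)}=e^{-\lambda\tau}=m^{-\alpha}.
$$

The difference $F_k-F_{k,p}$ is orthogonal to all square-integrable functions of $\Pi_k$, and its mean square is at most $Ke^{\lambda\Delta}m^{-\alpha}$. Adding the two errors proves Eq. (8).

The sampled parameters satisfy $\|w_i\|^2\le2\log m$ and $|b_i|\le\log m$. Rounding each coordinate towards zero to a multiple of $1/m$ gives a network in $\mathcal N_m$. Each softmax argument changes by at most $(\|x\|_1+1)/m$, so the output changes by at most $(2A(\|x\|_1+1)+\sqrt d)/m$. At $x=\Pi_k$, the mean square of this quantity is $O(m^{-2}\log^2m)$, which proves the last claim. ∎

Eq. (7) has a meaning even without forgetting. For any $\eta>0$, taking $\vartheta$ small shows that $e^{(C+\eta)\tau}$ neurons reproduce the best forecast from a long window of duration $\tau$, however many samples the window contains.

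Theorem 1 also controls the law of the generated paths. The bound is linear in the time horizon and has no factor involving $d$ or $p$.

**Corollary 1.** *Suppose that $4A^2\Delta\le1$, and start model (4) from the true past. Over a horizon $T\in\Delta\mathbb N$, the expected relative entropy of the true conditional law of the sampled path with respect to the model law is at most*
$$T\left(A^4\Delta+\tfrac12\operatorname{err}(f_m)\right).$$

*Proof.* The conditional law $\nu_k$ of $Y_k$ given the past has mean $\sqrt\Delta F_k$. Therefore

$$
\mathrm{KL}\big(\nu_k\,\|\,N(\sqrt\Delta f_m,I_d)\big)=\mathrm{KL}\big(\nu_k\,\|\,N(\sqrt\Delta F_k,I_d)\big)+\tfrac\Delta2\|f_m-F_k\|^2 .
$$

The first term on the right is at most the $\chi^2$-divergence, which equals $Ee^{v}-1$. Here $v=\Delta\langle H_k-F_k,H_k'-F_k\rangle$, the variable $H_k'$ is a conditionally independent copy of $H_k$, and expectations are conditional on the past. Since $|v|\le1$ and $Ev=0$, we have $Ee^v-1\le Ev^2\le A^4\Delta^2$. The chain rule over $T/\Delta$ steps completes the proof. ∎

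### 4.3 Error of the trained network

**Theorem 2.** *For all large $n$ and every law in $\mathcal S$, Algorithm 1 satisfies*
$$\operatorname{err}(\hat f)\le c\,n^{-\beta}\log^2n .$$

*Proof.* Fix $k$ and consider the times $k_j=k+jP$, for $0\le j<N$. Put

$$
\xi_j=Y_{k_j}/\sqrt\Delta-F_{k_j},\qquad D_j(f)=f(\Pi_{k_j})-F_{k_j}.
$$

The excess squared loss of $f$ at time $k_j$ is $e_j(f)=\|D_j(f)\|^2-2\langle\xi_j,D_j(f)\rangle$.

Write $E_j$ for expectation given the observations before $k_j$. Hoeffding's lemma gives
$$E_je^{\langle v,\xi_j\rangle}\le\exp\big(\tfrac12(A^2+1/\Delta)\|v\|^2\big).$$
By the choice of $\zeta$, and since $\zeta\|D_j\|^2\le1$,

$$
E_je^{-\zeta e_j(f)}\le e^{-\zeta\|D_j(f)\|^2/2}\le1-\tfrac\zeta4\|D_j(f)\|^2 . \tag{9}
$$

Let $W_j=|\mathcal N_m|^{-1}\sum_f\exp(-\zeta\sum_{i<j}e_i(f))$. Then $W_0=1$ and
$$W_{j+1}/W_j=\sum_f\mu_{k_j,j}(f)e^{-\zeta e_j(f)}.$$
Jensen's inequality and Eq. (9) give

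$$
E\log\frac{W_{j+1}}{W_j}\le-\frac\zeta4r_j,\qquad r_j:=E\sum_f\mu_{k_j,j}(f)\|D_j(f)\|^2 .
$$

For the network $f^*\in\mathcal N_m$ from Theorem 1, we also have
$$E\log W_N\ge-\log|\mathcal N_m|-\zeta N\operatorname{err}(f^*).$$
Combining these bounds yields

$$
\frac1N\sum_{j<N}r_j\le4\operatorname{err}(f^*)+\frac{4\log|\mathcal N_m|}{\zeta N}.
$$

By periodicity, $r_j=E\sum_f\mu_{k,j}(f)\|f(\Pi_k)-F_k\|^2$. By convexity, the left side therefore bounds $E\|\hat f_k-F_k\|^2$. Theorem 1 and Eq. (6) bound the right side by $c(m^{-\alpha}\log m+m\log^2m/n)$, and the choice of $m$ gives the result. ∎

**Corollary 2.** *If $\ell,n\ge2$ and $n\ge(\log\ell)/(R_*\Delta)$, then*
$$\mathcal R(\ell,n)\le c\min\{\ell^{-\alpha}\log^3\ell,\ n^{-\beta}\log^2n\}.$$

*Proof.* The second bound is Theorem 2. For the first, take $m$ to be a small multiple of $\ell/\log^2\ell$. By Eq. (6), the list $\mathcal N_m^P$ has at most $2^\ell$ members, and Theorem 1 applies. Bounded values of $\ell$ or $n$ are covered by the zero forecaster. ∎

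## 5 Analysis of optimality

This section shows that neither exponent can be increased.

**Theorem 3.** *Fix $A,\lambda,\eta>0$ and $K\ge A^2$. In each of the following cases, there is $c>0$ such that*

$$
\mathcal R(\ell,n)\ge c\min\{(1+\ell)^{-\alpha-\eta},\ n^{-\beta-\eta}\}\qquad\text{for all }\ell\ge0,\ n\ge1. \tag{10}
$$

*(i) Stationary series: $P=1$, for some $d$ and $\Delta$.*

*(ii) Scalar series: $d=1$, for every sufficiently small $\Delta$ and some period $P=P(\Delta)$.*

The parameters $d$, $\Delta$ and $P$ do not depend on $\ell$ or $n$.

The hard series transmit independent symbols through noise. Occasionally they also transmit a sign, computed from the last $B$ symbols by an unknown rule. Labelled random blocks are used in lower bounds for hidden Markov models by Mossel and Roch (2006) and Sharan et al. (2018). Here the labels create infinite memory in the observed series, and the main task is to show that this memory still fades at the full rate $\lambda$.

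### 5.1 One noisy symbol

Let $u$ be uniform on $[Q]$, and let $x=re_u+Z\in\mathbb R^Q$, where $e_u$ is a standard basis vector. This is orthogonal signalling (Gallager, 1968). Let $\pi(x)$ be the vector of posterior probabilities of $u$, and define

$$
\varepsilon=E\|\pi(x)\|^2,\qquad \Gamma g(x)=E[g(u)\mid x].
$$

By permutation symmetry, $\Gamma^*\Gamma$ has eigenvalue $1$ on constants and a single eigenvalue $\gamma$ on functions of mean zero. Its trace is $Q\varepsilon$, so

$$
\gamma=\frac{Q\varepsilon-1}{Q-1}\le\varepsilon . \tag{11}
$$

**Lemma 3.** *Let $\lambda<R_1<R_2<R_*$. For all large $\tau$ and every integer $Q\in[e^{R_1\tau},e^{R_2\tau}]$, there is $r$ with $r^2\le A^2(\tau-1)$ such that $\varepsilon=e^{-\lambda\tau}$ and $\gamma\ge\varepsilon/2$.*

*Proof.* At $r=0$, we have $\varepsilon=1/Q<e^{-\lambda\tau}$. Now take $r^2=2I$ with $I=C(\tau-1)$.

The likelihood ratio of the true symbol is $L=\exp(I+\sqrt{2I}\,\xi)$, with $\xi$ standard normal. The other $Q-1$ likelihood ratios are independent of $L$ and have mean one. Since $\varepsilon=E\pi_u(x)$, Jensen's inequality gives

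$$
\varepsilon\ge E\frac{L}{L+Q}\ge\frac12E\min\{1,L/Q\}.
$$

For fixed $\vartheta>0$, restricting to the event $\xi\ge\vartheta\sqrt{2I}$ yields

$$
\varepsilon\ge\exp\Big(-\tau\big[\vartheta^2C+(R_2-(1+2\vartheta)C)_+\big]-o(\tau)\Big).
$$

The bracket can be made smaller than $\lambda$. If $\lambda\le C$, then $R_*=(1+2\theta)C$ and $\theta^2C=\lambda$, so we take $\vartheta$ slightly below $\theta$. If $\lambda>C$, we take $\vartheta=1$, and the bracket equals $\max\{C,R_2-2C\}<\lambda$.

Thus $\varepsilon>e^{-\lambda\tau}$ for large $\tau$, and continuity in $r$ gives a value with equality. For large $\tau$ we also have $Q\varepsilon\ge2$, so Eq. (11) gives $\gamma\ge\varepsilon/2$. ∎

Choose $R_1$ so close to $R_*$ that, for all large $\tau$ and all $Q$ as in Lemma 3,

$$
\frac{\lambda\tau+\log32}{\log Q}\le\alpha+\eta,\qquad \frac{\lambda\tau+\log32}{\log Q+\lambda\tau}\le\beta+\eta. \tag{12}
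$$

Fix a large power of two $Q$, so that Lemma 3 and Eq. (12) hold for every $\tau\in[(\log Q)/R_2,(\log Q)/R_1]$.

In case (i), choose any such $\tau$ and set $\Delta=\tau$ and $d=Q+1$. In case (ii), every sufficiently small $\Delta\le1$ admits an integer $P>1$ such that $Q$ divides $P-1$ and $\tau=P\Delta$ lies in this interval.

The values $Q,\tau,r$ are now fixed. Below, $B$ is an integer that is sufficiently large in terms of them.

### 5.2 A family of rules

For a rule $\phi:[Q]^B\to\{-1,1\}$ and independent noisy symbols $x_1,\dots,x_B$, define

$$
M_\phi(x_1,\dots,x_B)=\Gamma^{\otimes B}\phi=\sum_{u\in[Q]^B}\phi(u)\prod_{i=1}^B\pi_{u_i}(x_i).
$$

In particular, $|M_\phi|\le1$.

**Lemma 4.** *For large $B$, there is a set $\Phi$ of at least $\frac14\exp(Q^B/8)$ rules such that, for all distinct $\phi,\phi'\in\Phi$,*

$$
|M_\phi|\le B\prod_{i=1}^B\|\pi(x_i)\|,\qquad \|M_\phi\|_{L_2}^2\le2\varepsilon^B,\qquad\|M_\phi-M_{\phi'}\|_{L_2}^2\ge\gamma^B. \tag{13}
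$$

*Proof.* Choose the values of $\phi$ as independent uniform signs. For the first property, we use the standard net argument for random tensors (Tomioka and Suzuki, 2014).

The unit sphere of $\mathbb R^Q$ has a $1/(2B)$-net with at most $(1+4B)^Q$ points. By multilinearity, the supremum of $|\langle\phi,v_1\otimes\dots\otimes v_B\rangle|$ over unit vectors is at most twice its maximum over net points. By Hoeffding's inequality, this supremum exceeds $B$ with probability at most
$$2(1+4B)^{QB}e^{-B^2/8},$$
which tends to zero.

The mean of $\|M_\phi\|^2_{L_2}$ over $\phi$ is $\varepsilon^B$. By Markov's inequality, at least a quarter of all rules therefore have the first two properties when $B$ is large.

Among these rules, take a maximal set with pairwise Hamming distances greater than $Q^B/4$. A Hamming ball of that radius contains a fraction at most $\exp(-Q^B/8)$ of all rules, which gives the stated cardinality. Distinct members satisfy $\|\phi-\phi'\|^2_{L_2}\ge1$. Every eigenvalue of $(\Gamma^*\Gamma)^{\otimes B}$ is at least $\gamma^B$, so the third property follows. ∎

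### 5.3 The series and its memory

Fix $\phi\in\Phi$, and put $q=4^{-B}$ and $q'=q(1-q)^{B-1}\ge q/2$. For each *frame* $t\in\mathbb Z$, independently draw a uniform symbol $u_t\in[Q]$, a Bernoulli variable $\omega_t$ with mean $q$, and a uniform sign $\sigma_t'$.

Call frame $t$ *active* if $\omega_t=1$ and $\omega_{t-1}=\dots=\omega_{t-B+1}=0$. Define the label

$$
\sigma_t=\begin{cases}\phi(u_{t-B},\dots,u_{t-1}),&t\text{ active},\\ \sigma_t',&\text{otherwise.}\end{cases}
$$

The observations in frame $t$ are

$$
x_t=re_{u_t}+Z_t,\qquad y_t=\delta\sigma_t+Z_t',
$$

with independent standard Gaussian noise. We take $\delta=A$ in case (i) and $\delta=A\sqrt\Delta$ in case (ii). Write

$$
M_t=M_\phi(x_{t-B},\dots,x_{t-1}),\qquad\psi_t=\tanh(\delta y_t),\qquad\nu=\tfrac12N(\delta,1)+\tfrac12N(-\delta,1).
$$

Let $G_t=E[\sigma_t\mid x_j,y_j,\ j<t]$. For $t\ge s$, let
$$G_t^s=E[\sigma_t\mid (x_j)_{j\in\mathbb Z},\ y_s,\dots,y_{t-1}],$$
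and set $G_t^s=0$ for $t<s$.

**Lemma 5.** *For large $B$, the following hold.*

*(a) Given $(x_j)$, the vector $(y_s,\dots,y_t)$ has density $\prod_{j=s}^t(1+G_j^s\psi_j)$ with respect to a product of copies of $\nu$. Moreover, $G_t^s$ depends only on $x_{s-B},\dots,x_{t-1}$ and $y_s,\dots,y_{t-1}$.*

*(b) We have $|G_t^s|,|G_t|\le2q|M_t|$ and $|G_t-q'M_t|\le3qB\,q'|M_t|$.*

*(c) For every integer $L\ge0$, some function of the frames $t-L,\dots,t-1$ approximates $G_t$ with mean square error at most $4q^2B^2\varepsilon^L$.*

*Proof.* (a) The law $N(\delta\sigma,1)$ has density $1+\sigma\tanh(\delta y)$ with respect to $\nu$. The required conditional density is therefore

$$
D_t=\sum_{S\subseteq\{s,\dots,t\}}E\Big[\prod_{j\in S}\sigma_j\,\Big|\,(x_i)\Big]\prod_{j\in S}\psi_j .
$$

Averaging over the signs $\sigma'_j$ removes all outcomes in which some frame of $S$ is inactive. Two active frames are at least $B$ apart, so only sets $S$ with this spacing contribute. For such a set, the frames use disjoint blocks of the $\omega_i$ and of the $u_i$, and the expectation equals $\prod_{j\in S}q'M_j$.

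Separating the sets that contain $t$ gives

$$
D_t=D_{t-1}+q'M_t\psi_tD_{t-B},\qquad D_j=1\ \text{ for } j<s .
$$

This is the recursion of a hard-core lattice gas with small signed weights, as studied by Scott and Sokal (2005). Bayes' formula gives $G_t^s=q'M_tD_{t-B}/D_{t-1}$. Hence $D_t/D_{t-1}=1+G_t^s\psi_t$, and

$$
G_t^s=q'M_t\prod_{j=t-B+1}^{t-1}(1+G_j^s\psi_j)^{-1},\qquad t\ge s. \tag{14}
$$

Both claims follow.

(b) If $|G_j^s|\le2q$ for $j<t$ and $qB\le1/6$, the product in Eq. (14) is within $3qB$ of one. Induction gives both bounds for $G_t^s$. By (a) and martingale convergence, $G_t^s\to G_t$ almost surely as $s\to-\infty$. Thus $G_t$ satisfies the same bounds and the same recursion.

(c) Put $\kappa_i=\|\pi(x_i)\|\le1$. We claim that

$$
|G_t-G_t^s|\le2qB\prod_{i=s-B}^{t-1}\kappa_i, \tag{15}
$$

where an empty product equals one. For $t<s$, this follows from (b) and the first bound in Eq. (13).

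For $t\ge s$, the mean value theorem applied to Eq. (14) gives

$$
|G_t-G_t^s|\le2q|M_t|\sum_{j=t-B+1}^{t-1}|G_j-G_j^s| .
$$

By Eq. (13) and induction, the right side is at most

$$
(2qB)^2\sum_{j=t-B+1}^{t-1}\ \prod_{i=t-B}^{t-1}\kappa_i\prod_{i=s-B}^{j-1}\kappa_i .
$$

In each term, the two index ranges together cover $s-B,\dots,t-1$. Repeated factors can be dropped because $\kappa_i\le1$. Since $2qB^2\le1$, Eq. (15) follows.

Now take $s=t-L+B$. Then $G_t^s$ is a function of the last $L$ frames. The $\kappa_i$ are independent with $E\kappa_i^2=\varepsilon$, so squaring Eq. (15) proves (c). ∎

We next realize these frames as members of $\mathcal S$.

**Case (i).** Set $\sqrt\Delta H_t=(re_{u_t},\delta\sigma_t)$. This series is stationary, and
$$\|H_t\|^2=(r^2+A^2)/\tau\le A^2.$$
The first $Q$ coordinates of $F_t$ are constant, and the last is $\delta G_t/\sqrt\Delta$. Assumption 2 follows from Lemma 5(c), since $\varepsilon=e^{-\lambda\Delta}$.

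**Case (ii).** A frame consists of $P$ scalar samples. In the first sample, set $H=A\sigma_t$. In the remaining samples, let $\sqrt\Delta H$ be the vector $rv_{u_t}$, where $v_1,\dots,v_Q\in\mathbb R^{P-1}$ are orthonormal with entries $\pm(P-1)^{-1/2}$. Such vectors are obtained by repeating the entries of a Hadamard matrix.

In these remaining samples, $H^2=r^2/(\tau-\Delta)\le A^2$, so Assumption 1 holds. Observing a frame is equivalent to observing $(x_t,y_t)$ and some independent Gaussian noise.

At the first sample of frame $t$, we have $F_k=AG_t$. A window of $p$ samples contains $\lfloor p/P\rfloor$ complete frames. For large $B$, Lemma 5(c) gives

$$
E|F_k-F_{k,p}|^2\le4A^2q^2B^2e^{\lambda\tau}e^{-\lambda p\Delta}\le Ke^{-\lambda p\Delta}.
$$

At any other sample, $H_k=g(u_t)$ for a function with $|g|\le A$. The symbol $u_t$ is independent of the earlier frames and of $y_t$. Thus $F_k$ depends only on the samples already received from this symbol, and $F_{k,p}=F_k$ for $p\ge P$. For $p<P$, conditioning on the whole symbol can only increase the variance of the conditional mean, so

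$$
E|F_k-F_{k,p}|^2\le\operatorname{Var}F_k\le\operatorname{Var}(\Gamma g)=\gamma\operatorname{Var}g\le A^2e^{-\lambda\tau}\le Ke^{-\lambda p\Delta}.
$$

In both cases, every $\phi\in\Phi$ therefore defines a law in $\mathcal S$.

### 5.4 Proof of Theorem 3

Let $B_0$ be large enough for all estimates in this section. Let $B\ge B_0$ be the least integer such that

$$
Q^B\ge40(1+\ell),\qquad Q^B\ge40\,n\,\varepsilon^B. \tag{16}
$$

In Steps 1–3 we may assume $n\ge B$. Indeed, increasing the memory to $B$ only helps the forecaster and preserves Eq. (16).

Fix a list of at most $2^\ell$ forecasters. Draw $\phi$ uniformly from $\Phi$, and let $J=J(\phi)$ index a best member of the list for that rule. Take its forecast of the drift that carries the label in frame $0$, multiply it by $\sqrt\Delta/\delta$, and call the result $f$. The worst-case error of the list is at least $(\delta^2/\Delta)E(f-G_0)^2$.

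**Step 1: separating the current input from the earlier data.** Put

$$
x^*=(x_{-B},\dots,x_{-1}),\qquad y^*=(y_{-B+1},\dots,y_{-1}).
$$

Let $U$ consist of $x_j$ for $-n-B\le j<-B$, of $y_j$ for $-n\le j\le-B$, and of the additional independent noise in case (ii). Then $f$ is a function of $(J,U,y^*,x^*)$.

Apply Lemma 5(a) with $s=-n$. The density factors with $j\le-B$ depend only on $U$. The product of the remaining factors is at least $(1-2q)^B\ge1/2$. Consequently, given $\phi$,

$$
\operatorname{Law}(U,y^*,x^*)\ \ge\ \tfrac12\operatorname{Law}(U)\otimes\nu^{\otimes(B-1)}\otimes\operatorname{Law}(x^*).
$$

Draw $\tilde y$ independently from $\nu^{\otimes(B-1)}$, and define the random function $g=f(J,U,\tilde y,\cdot)$. Then

$$
E(f-q'M_0)^2\ge\tfrac12E\|g-q'M_\phi\|_{L_2}^2 . \tag{17}
$$

**Step 2: bounding the information about the rule.** Let $P_0$ be the law of $U$ when the $y_j$ are independent of everything else and have law $\nu$. Using Lemma 5, the inequality $\log(1+z)\le z$ and the identity $\int\tanh(\delta y)\,\nu(dy)=0$, we obtain

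$$
\mathrm{KL}(P_\phi\|P_0)\le\sum_{j=-n}^{-B}E[G_j^s\psi_j]\le\sum_{j=-n}^{-B}E(G_j^s)^2\le8q^2n\varepsilon^B\le n\varepsilon^B .
$$

Section 2.4 and Eq. (16) now give $\mathrm I(\phi;J,U,\tilde y)\le Q^B/20$. Since $\log|\Phi|\ge Q^B/8-\log4$, Fano's inequality shows that every estimator of $\phi$ from these variables fails with probability at least $1/2$.

**Step 3: the forecast error.** By Eq. (13), the rule can be recovered from $g$ whenever $\|g-q'M_\phi\|_{L_2}<q'\gamma^{B/2}/2$. Step 2 and Eq. (17) therefore imply

$$
E(f-q'M_0)^2\ge q'^2\gamma^B/16 .
$$

On the other hand, Lemma 5(b) and $\varepsilon\le2\gamma$ give

$$
E(G_0-q'M_0)^2\le18q^2B^2q'^2\varepsilon^B\le18B^28^{-B}q'^2\gamma^B\le q'^2\gamma^B/64 .
$$

By the triangle inequality,

$$
E(f-G_0)^2\ge\frac{q'^2\gamma^B}{64}\ge\frac1{256}\Big(\frac{\varepsilon}{32}\Big)^B . \tag{18}
$$

**Step 4: the exponents.** By the minimality of $B$,

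$$
B\le c+\max\Big\{\frac{\log(1+\ell)}{\log Q},\ \frac{\log n}{\log Q+\lambda\tau}\Big\}.
$$

Insert this in Eq. (18), and use $\varepsilon=e^{-\lambda\tau}$ and Eq. (12). This proves Eq. (10). ∎

### 5.5 Comparison with other models

Theorem 3 places no restriction on how a forecast is computed. Taking $\ell=0$ shows that no training method improves on $\beta$. The next corollary shows that additional depth or other activations do not improve on $\alpha$.

**Corollary 3.** *Fix any finite collection of activation functions. Consider networks of arbitrary depth with at most $m$ neurons and nonzero weights, where each weight is stored in a fixed format with $(\log m)^{O(1)}$ bits and the inputs are among $Y_{k-m},\dots,Y_{k-1}$. In either case of Theorem 3, for every $m\ge2$ there is a law in $\mathcal S$ under which all these networks have error at least $c\,m^{-\alpha-2\eta}$.*

*Proof.* The connections and weights are specified by $\ell=m(\log m)^{O(1)}$ bits. Apply Eq. (10) with $n=m$, and use $\beta<\alpha$. ∎

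The networks in $\mathcal N_m$ have $O(m\log m)$ weights of $O(\log m)$ bits each, so they attain the optimal exponent in this sense. Since $\alpha<1$, a squared error of order $1/m$ cannot be guaranteed for finite-precision networks under Assumptions 1 and 2 alone. This remains true for hidden Markov models with finite but unrestricted state spaces, because every series in Section 5.3 is of that type.

## 6 Conclusions and further work

A bounded hidden drift and exponential forgetting are enough to model a time series with polynomial network size and polynomial data. One softmax layer and logarithmically many delays suffice. The best exponents that hold across dimensions and time steps are those in Eq. (1), and they depend only on the ratio of the forgetting rate to the channel capacity. This quantifies both sources of epistemic uncertainty in the drift forecast without a smoothness assumption.

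Several questions remain. For a particular choice of $d$, $\Delta$ and $P$, the minimax exponents may exceed those in Eq. (1), and we have not determined them. In particular, our scalar lower bound uses a seasonal period, while our stationary lower bound uses vector observations and a long time step. Algorithm 1 requires $A$, $\lambda$ and $P$, and it sums over exponentially many networks, so the rate attainable in polynomial time is not settled here. Finally, the hidden drift is independent of the noise. Allowing the observed series to act on the hidden variables would require an assumption on the regularity of that feedback.
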